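# Stability of nearly maximal lift-and-project rank for integer-empty polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study polytopes in $[0,1]^d$ that contain no 0-1 point. Suppose such a polytope has rank $d-m$ for the weakest Lovász–Schrijver operator $N_0$. We prove that its rank for the semidefinite operator $N_+$ is at least $d-O\big((d\log(m+2))^{6/7}(m+1)^{1/7}\big)$, even if all split cuts are added in each iteration. This is $(1-o(1))d$ when $m=o(d/\log^6 d)$. No symmetry is assumed, and the certificates come from one recursion in the commutative-map framework of Hong and Tunçel. For the same class of polytopes and fixed $\gamma>0$, an $N_0$-rank of at least $(2/3+\gamma)d$ forces $N_+$-rank $\exp(\Omega(\sqrt{\log d}))$. An $N_0$-rank of at least $(1/2+\gamma)d$ forces Gomory–Chvátal rank linear in $d$, and the constant $1/2$ is best possible.

*MSC:* 90C10; 90C22; 90C27

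*Keywords:* Lift-and-project; Semidefinite lifting; Gomory–Chvátal rank; Split cuts; Integer programming

## 1. Introduction

Cutting-plane and lift-and-project procedures approach the convex hull of the 0-1 points of a polytope $P\subseteq[0,1]^d$ through a sequence of relaxations. The number of iterations needed is the *rank*. A lower bound for a strong procedure is automatically one for a weaker procedure. Implications in the other direction are rare, and lower bounds for strong procedures are usually proved one family at a time.

Hong and Tunçel [7] unified several such proofs for the semidefinite operator $N_+$ of Lovász and Schrijver [9]. They build certificate matrices as convex combinations of images of smaller ones under maps that commute with the operator. Their examples are highly symmetric. One is an $\ell_1$-ball without integer points, whose certificates all descend from a single $2\times2$ matrix. They also propose looking for better lower bounds for the weaker operators $N$ and $N_0$.

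We ask how far the recursion for the $\ell_1$-ball reaches without symmetry. Let $P$ contain no 0-1 point, and let $r_0$ be its $N_0$-rank. We prove three converse bounds.

- If $r_0=d-o(d/\log^6d)$, that recursion and convexity alone prove rank $(1-o(1))d$ for $N_+$, even in combination with all split cuts (Theorem 9). In this range the technique is asymptotically optimal, and the weaker operators admit no asymptotically better lower bound.
- If $r_0\ge(2/3+\gamma)d$ for a fixed $\gamma>0$, the same recursion with unequal weights proves $N_+$-rank $\exp(\Omega(\sqrt{\log d}))$ (Theorem 11). We do not obtain a linear bound in this range.
- If $r_0\ge(1/2+\gamma)d$, the Gomory–Chvátal rank exceeds $\gamma^2d/12-1$ (Theorem 12). At $r_0\ge d/2$ it can be one (Proposition 13).

The closest earlier results are due to Pokutta and Schulz [10,11] and concern rank exactly $d$. They characterize the integer-empty polytopes of Gomory–Chvátal rank $d$. They also show that rank $d$ for one procedure in a broad class forces rank $\Omega(d/\log d)$ for all of them. A polytope of rank $d$ meets every edge of the cube, and so contains the centre of every two-dimensional face. This gives rank at least $d-1$ for $N_+$, split and Gomory–Chvátal cuts, which is sharper than our estimate when $r_0=d$. Below rank $d$ that argument is unavailable, since $P$ may miss large faces in an arbitrary pattern. More recently, Faenza et al. [5] showed that $N_0$, $N$ and the Sherali–Adams hierarchy detect emptiness equally fast under strong symmetry assumptions.

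Section 2 recalls the operators. Section 3 develops the common tools, and Section 4 applies them.

## 2. The lift-and-project methods

Let $C\subseteq[0,1]^d$ be compact and convex, and let $K=\{\lambda(1,x):x\in C,\ \lambda\ge0\}$. Write $e_0,\dots,e_d$ for the unit vectors of $\mathbb R^{d+1}$, and put $f_i=e_0-e_i$. A point $x$ belongs to $N(C)$ if there is a symmetric matrix $Y$ with
$$Ye_0=\operatorname{diag}(Y)=(1,x),\qquad Ye_i,\ Yf_i\in K\quad(1\le i\le d).$$
It belongs to $N_+(C)$ if $Y$ can also be taken positive semidefinite. The weakest operator is
$$N_0(C)=\bigcap_{i=1}^d\operatorname{conv}\{x\in C:x_i\in\{0,1\}\}.\tag{1}$$
The split closure and the Gomory–Chvátal closure are
$$S(C)=\bigcap_{\pi\in\mathbb Z^d,\ \pi_0\in\mathbb Z}\operatorname{conv}\{x\in C:\pi^Tx\le\pi_0\text{ or }\pi^Tx\ge\pi_0+1\},$$
$$C'=\{x\in C:\pi^Tx\le\lfloor\max\nolimits_{z\in C}\pi^Tz\rfloor\ \text{ for all }\pi\in\mathbb Z^d\}.$$
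All these operators are monotone and preserve compactness and convexity.

**Throughout, $P\subseteq[0,1]^d$ is a nonempty polytope with no 0-1 point.** Its rank for an operator is the least number of iterations that produces the empty set. We write $r_0,r,r_+,r_S,r_{GC}$ for the ranks under the five operators above, and $r_*$ for the rank under $C\mapsto N_+(C)\cap S(C)$. The standard inclusions give
$$r_*\le r_+\le r\le r_0,\qquad r_*\le r_S\le\min\{r_0,r_{GC}\}.\tag{2}$$

A convex combination of points of the cube lies in a face $F$ only if all the points used lie in $F$. Hence (1) gives
$$N_0(C)\cap F=N_0(C\cap F)\quad\text{for every face $F$ of the cube.}\tag{3}$$

## 3. Lower-bound analysis

### 3.1. Certificates from commutative maps

Let $L_0$ and $L_1$ be the embeddings that insert a new first coordinate equal to $0$ and to $x_0$, respectively. For $y=(y_1,y')$ in the cube, define
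$$Y(y)=(1-y_1)\,L_0Y(y')L_0^T+y_1\,L_1Y(y')L_1^T,\tag{4}$$
starting from the $1\times1$ matrix $[1]$. With all weights equal to $1/2$, this is the recursion for the $\ell_1$-ball in [7, Section 4.3].

The following lemma is known [2,3,4,6]. We include its short proof. Let $y^{i,0}$ and $y^{i,1}$ denote $y$ with its $i$th coordinate replaced by $0$ and by $1$.

**Lemma 1.** *Let $y\in[0,1]^d$ be nonintegral. Suppose $y^{i,0},y^{i,1}\in C$ whenever $0<y_i<1$. Then $y\in N_+(C)$. If $y$ is half-integral, then also $y\in S(C)$.*

**Proof.** By convexity, $y\in C$. By induction, $Y=Y(y)$ is positive semidefinite, with $Ye_0=\operatorname{diag}(Y)=(1,y)$ and $Y_{ik}=y_iy_k$ for distinct $i,k\ge1$. Thus $Ye_i=y_i(1,y^{i,1})$ and $Yf_i=(1-y_i)(1,y^{i,0})$, and both lie in $K$.

Now let $y$ be half-integral, and suppose $\pi_0<\pi^Ty<\pi_0+1$. Then $\pi^Ty=\pi_0+1/2$, so some $i$ has $y_i=1/2$ and $\pi_i\ne0$. The points $y^{i,0}$ and $y^{i,1}$ satisfy the disjunction, and $y$ is their midpoint. □

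Write $c(F)$ for the centre of a face $F$ of the cube.

**Definition 2.** Let $H(C)$ be the convex hull of the centres $c(F)$ of those faces of positive dimension all of whose facets have their centres in $C$. Let $r_H$ be the rank of $P$ under $H$.

The operator $H$ records what can be proved from convexity and (4) at half-integral points. Lemma 1 gives $H(C)\subseteq N_+(C)\cap S(C)$, so
$$r_H\le r_*.\tag{5}$$

### 3.2. $N_0$-ranks of faces

From now on we use the signed coordinates $u_i=2x_i-1$. A face fixes some coordinates at $\pm1$. The others are *free*, and they vanish at its centre. For a face $F$, let $h(F)$ be the $N_0$-rank of $P\cap F$, and put
$$\delta(F)=\dim F-h(F).$$

**Lemma 3.** (a) *We have $0\le h(F)\le\dim F$, and $h(F)\ge1$ exactly when $F$ meets $P$.*

(b) *If $F',F''$ are opposite facets of $F$, then $h(F')\ge h(F)-1$ or $h(F'')\ge h(F)$.*

**Proof.** By (1) and (3),
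$$N_0^{t+1}(P\cap F)\subseteq\operatorname{conv}\big(N_0^t(P\cap F')\cup N_0^t(P\cap F'')\big).$$
Since vertices miss $P$, part (a) follows by induction on dimension.

For (b), put $t=h(F)$, and suppose $h(F')\le t-2$ and $h(F'')\le t-1$. The inclusion above gives $N_0^{t-1}(P\cap F)\subseteq F''$. By (3), this set equals $N_0^{t-1}(P\cap F'')=\emptyset$, a contradiction. □

We use this dichotomy through a version of the Prover–Delayer game of Pudlák and Impagliazzo [12].

**Definition 4.** At a face $F$ we may *request* a facet $F'$. If $h(F')\ge h(F)-1$, the request is *granted* and we move to $F'$. Otherwise it is *refused* and we move to the opposite facet.

By Lemma 3, a request lowers $h$ by at most one and never increases $\delta$. A refusal lowers $\delta$ by at least one. In particular, put $m=d-r_0$. Any sequence of requests starting at the cube has at most $m$ refusals, and every face on it of dimension greater than $m$ meets $P$.

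### 3.3. Pushing a linear function

Let $a$ be a vector indexed by the free coordinates of $F$. Order these coordinates by decreasing $|a_i|$, breaking ties in a fixed way. We call the first $k$ of them the *$k$ largest coordinates*. Let $M(k)$ be the sum of their $|a_i|$, with all terms included if $k>\dim F$.

To *push* coordinate $i$ is to request the facet $u_i=\operatorname{sign}a_i$, where $\operatorname{sign}0=1$. Suppose we push the $k$ largest coordinates in order. If at most $\nu$ pushes are refused, their contribution to $a^Tu$ is at least
$$M(k)-2M(\nu).\tag{6}$$
If, for every $l\le k$, at most $\eta l$ of the first $l$ pushes are refused, summation by parts shows that the contribution is at least
$$(1-2\eta)M(k).\tag{7}$$

An affine function $\varphi(u)=b+a^Tu$ of the free coordinates has *margin* $g$, for an integer $g\ge1$, if $b>M(g-1)$. Thus margin $1$ means $\varphi(c(F))>0$.

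**Lemma 5.** *Suppose $\varphi$ has margin $g$. Push its $k$ largest coordinates, where $g+g'\le k\le\dim F$. If fewer than $g$ pushes are refused, then $\varphi$ has margin $g'$ on the resulting face.*

**Proof.** By (6), the new constant term exceeds $M(k)-M(g-1)$. This is a sum of more than $g'$ numbers, each at least as large as every remaining $|a_i|$. □

### 3.4. Closed faces

The next notion plays the role of expansion correction in earlier lower-bound proofs, such as [1].

**Definition 6.** For $0<\eta<1$, put $\psi_\eta(F)=\eta\dim F-\delta(F)$. A face $F$ is *$\eta$-closed* if it maximizes $\psi_\eta$ among its own faces. An *$\eta$-closure* of $F$ is a maximizer of $\psi_\eta$ among the faces of $F$.

An $\eta$-closure is $\eta$-closed, and $h(F)\ge\psi_\eta(F)$ for every $F$. If $F$ is $\eta$-closed, then
$$\delta(F)-\delta(G)\le\eta(\dim F-\dim G)\qquad\text{for all faces }G\subseteq F.\tag{8}$$
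So at most $\eta l$ of the first $l$ requests made from $F$ are refused.

Let $B_\beta(F)$ be the set of points of $F$ whose free coordinates lie in $[-\beta,\beta]$.

**Lemma 7.** *Let $0<\beta<1/2$ and $\eta=1/2-\beta$. If $F$ is $\eta$-closed and $h(F)\ge1+2/\beta$, then $B_\beta(F)\subseteq P$.*

**Proof.** By separation, it suffices to find, for each $a$ indexed by the free coordinates, a point $z\in P\cap F$ with $a^Tz\ge\beta\|a\|_1$.

Push all free coordinates in order, obtaining faces $F=F_0\supset F_1\supset\cdots$. Let $F_q$ be the last one that meets $P$, and take $z\in P\cap F_q$. Then $q\ge h(F)-1\ge2/\beta$.

Call step $l$ *bad* if it is refused or if $l>q$. Every bad step other than step $q+1$ lowers $\delta$, because $h=0$ from $F_{q+1}$ on. By (8), the number of bad steps among the first $l$ is at most $\eta l$ when $l\le q$. When $l>q$, it is at most $\eta l+1\le(\eta+\beta/2)l$.

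The coordinate of a good step contributes $|a_i|$ to $a^Tz$, and that of a bad step contributes at least $-|a_i|$. Summation by parts gives $a^Tz\ge(1-2\eta-\beta)\|a\|_1=\beta\|a\|_1$. □

**Remark 8.** Lemma 3 is all that we use about $h$. It also holds for the least Horton–Strahler number of a variable-branching tree on $F$ whose leaves miss $P$, with leaves numbered $0$. The three theorems below therefore remain true with this measure in place of $r_0$.

## 4. Implementations of the analysis

### 4.1. Polytopes of nearly maximal rank

**Theorem 9.** *Let $P$ contain no 0-1 point, and let $r_0=d-m$. For every integer $R\ge4$,*
$$r_*\ \ge\ r_H\ \ge\ d-\frac{3d\log_2(m+1)}{R}-48R^6(m+1).\tag{9}$$
*Consequently,*
$$r_*\ge d-O\big((d\log(m+2))^{6/7}(m+1)^{1/7}\big).$$
*If $m=o(d/\log^6d)$, each rank in (2) is at least $(1-o(1))d$.*

Put $C_j=H^j(P)$ for $j\ge0$, and $C_j=P$ for $j<0$. A *form of level $j$* on $F$ is an affine function that is nonpositive on $C_j\cap F$. Restricting a form to a smaller face preserves its level. By separation, $F$ carries a form of level $j$ and margin $1$ exactly when $c(F)\notin C_j$.

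If $\dim F\ge1$ and $c(F)\notin C_j$, some facet of $F$ has its centre outside $C_{j-1}$. This follows from Definition 2 for $j\ge1$, and from convexity for $j\le0$.

We can thus descend one level per granted request, but a single refusal may undo the whole descent. To limit this loss, we keep an older form that can be repaired afterwards, and we do so at every scale. Set
$$g_i=(2R^3)^i,\qquad T_i=8R^3g_i,\qquad\lambda=\frac R{R-3},\qquad p=16R^6.$$
For $i\ge1$ we have $T_{i-1}=4g_i$ and $T_i=pg_{i-1}$.

**Lemma 10.** *Let $i\ge0$. Suppose a face $F$ with $\dim F\ge T_i$ carries a form $\varphi$ of level $j$ and margin $g_i$. There is a sequence of $\tau$ requests from $F$, with $1\le\tau\le T_i$ and with $\nu$ refusals, for which one of the following holds:*

(a) *$\nu\ge g_i$;*

(b) *for some integer $s\ge0$, the final face carries a form of level $j-s$ and margin $g_i$, and $\tau\le\lambda^i(s+p\nu)$.*

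**Proof.** For $i=0$, request a facet whose centre is outside $C_{j-1}$. A refusal gives (a). Otherwise (b) holds with $\tau=s=1$.

Let $i\ge1$, and write $g=g_i$ and $g'=g_{i-1}$. The procedure below makes at most $T_i$ requests. If $g$ of them are refused, we stop at once with (a). We may therefore assume that fewer than $g$ are refused.

Write $\varphi=b+a^Tu$. The function $M$ and the ordering of the coordinates of $\varphi$ always refer to the initial face $F$. For $q=0,1,2,3$, put
$$k_q=4gR^q,\qquad D_q=M(k_q)-M(g-1).$$
Since $0\le D_0\le D_1\le D_2\le D_3$, some $q\le2$ satisfies
$$D_{q+1}-D_q\le D_3/3.\tag{10}$$
Put $k=k_q$. Then $T_{i-1}\le k$ and $g+g'\le k$.

*Stage 1.* Push the $k$ largest coordinates of $\varphi$. By Lemma 5, it then has margin $g'$.

*Stage 2.* Apply the lemma with index $i-1$ repeatedly, first to $\varphi$ and then to each form produced. Stop when the total number $n$ of requests in these applications reaches at least $(R-3)k$. Then $n\le(R-2)k$. Finally, push the $g+g'$ largest coordinates of the last form.

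This stage *fails*, and is ended, if an application does not yield (b), or if at least $g'$ of the final pushes are refused. In all cases it makes at most $(R-1)k$ requests. Enough free coordinates are available for each application and for the final pushes, since $Rk\le k_3\le\dim F$.

Suppose Stage 2 does not fail. By Lemma 5, the last form now has margin $g$. Let its level be $j-s$. Adding the inequalities in (b) gives $n\le\lambda^{i-1}(s+p\nu)$. Hence
$$\tau\le n+2k\le\lambda n\le\lambda^i(s+p\nu).$$
Also $\tau\le Rk\le T_i$, so (b) holds.

*Stage 3.* Suppose Stage 2 fails, so that $\nu\ge g'$. Return to $\varphi$, and push those of its $k_3$ largest coordinates that are still free.

Let $X$ be the set of coordinates fixed in Stage 2. It avoids the $k_q$ largest coordinates and has at most $k_{q+1}-k_q$ elements. By (10),
$$\sum_{l\in X}|a_l|\le D_3/3.$$
Fewer than $g$ pushes were refused in Stages 1 and 3. The final constant term of $\varphi$ is therefore at least
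$$b+M(k_3)-2M(g-1)-2\sum_{l\in X}|a_l|\ >\ D_3-\tfrac23D_3\ =\ D_3/3,$$
where we used $b>M(g-1)$. Every remaining coefficient has absolute value at most $D_3/(k_3-g+1)\le D_3/(3g)$. Thus $\varphi$ again has margin $g$. Finally,
$$\tau\le k_3+(R-1)k\le2k_3=T_i=pg'\le p\nu.$$
So (b) holds with $s=0$. □

**Proof of Theorem 9.** Let $\kappa\ge0$ be least with $g_\kappa>m$. Then $\kappa\le\log_2(m+1)$ and $T_\kappa\le p(m+1)$. If $d<2T_\kappa$, the right side of (9) is negative. So assume $d\ge2T_\kappa$.

Put $t=r_H$. Since $C_t=\emptyset$, the constant function $1$ is a form of level $t$ on the cube, with every margin. Starting from it, apply Lemma 10 with index $\kappa$ as long as the current dimension is at least $2T_\kappa$. Alternative (a) never occurs, because there are at most $m$ refusals in total.

We reach a face $F$ with $T_\kappa\le\dim F<2T_\kappa$. It carries a form $\varphi$ of some level $t-s$ and margin $g_\kappa$, where
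$$d-2T_\kappa<\lambda^\kappa(s+pm).\tag{11}$$

We claim that $s<t$. Otherwise $\varphi\le0$ on $P\cap F$. Push its $\dim F-m-1$ largest coordinates. This number is at least $g_\kappa+m+2$, because $T_\kappa\ge4g_\kappa$. By Lemma 5, we reach a face of dimension $m+1$ on which $\varphi$ has margin $m+2$. Then $\varphi$ is positive on the whole face. But that face meets $P$, a contradiction.

Now (11) and $\lambda^{-\kappa}\ge1-3\kappa/R$ give
$$t\ge d-\frac{3\kappa d}R-2T_\kappa-pm\ge d-\frac{3\kappa d}R-3p(m+1).$$
Together with (5), this proves (9). For the remaining assertions, take
$$R=\max\Big\{4,\Big\lceil\big(d\log_2(m+2)/(m+1)\big)^{1/7}\Big\rceil\Big\}$$
and use (2). □

### 4.2. Rank above two thirds of the dimension

When $m$ is proportional to $d$, the bound (9) is eventually vacuous. Allowing unequal weights in (4) still gives a growing lower bound.

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le1/3$, and let $d$ be sufficiently large in terms of $\gamma$. If $P$ contains no 0-1 point and $r_0\ge(2/3+\gamma)d$, then $r_+\ge\exp(c\sqrt{\log d})$.*

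**Proof.** Put $t=r_+$. For $0\le j\le t$, set
$$\eta_j=\frac13-\frac{\gamma j}{2t},\qquad\beta_j=\frac{1-j/t}6.$$
Also set $Q=\lceil2t/\gamma\rceil$, $J=1+\lceil\log_{8/7}(7t)\rceil$ and $\Lambda=1+Q^J$. We prove by induction that
$$F\text{ is $\eta_j$-closed and }h(F)\ge13+j\Lambda\quad\Longrightarrow\quad B_{\beta_j}(F)\subseteq N_+^j(P).\tag{12}$$
The case $j=0$ is Lemma 7.

Suppose $F$ satisfies the hypothesis for $j+1$. By Lemma 1, it suffices to show that $B_{\beta_{j+1}}(F')\subseteq N_+^j(P)$ for every facet $F'$ of $F$. Fix $a$ indexed by the free coordinates of $F'$. By separation, we need a point $z\in N_+^j(P)\cap F'$ with $a^Tz\ge\beta_{j+1}\|a\|_1$.

Some $k\in\{1,Q,\dots,Q^{J-1}\}$ satisfies
$$7\big(M(Qk)-M(k)\big)\le M(k)+\|a\|_1/t.\tag{13}$$
Otherwise $M(Q)>\|a\|_1/(7t)$, and each of the next $J-1$ powers of $Q$ multiplies $M$ by more than $8/7$. This would give $M(Q^J)>\|a\|_1$.

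Request $F'$, which is granted by (8). Then push the $k$ largest coordinates, reaching a face $F''$. Among the first $l$ pushes, fewer than $(l+1)/3$ are refused, and hence at most $l/3$. By (7), the pushed coordinates contribute at least $M(k)/3$.

Let $G$ be an $\eta_j$-closure of $F''$, and put $L=\dim F''-\dim G$. Then
$$\eta_jL\le\delta(F'')-\delta(G)\le\delta(F)-\delta(G)\le\eta_{j+1}(1+k+L).$$
Thus $L\le4tk/(3\gamma)$, and so $k+L\le Qk$. Since $\delta(G)\le\delta(F)$, we get $h(G)\ge h(F)-\Lambda$. By induction, $B_{\beta_j}(G)\subseteq N_+^j(P)$.

Let $w\le M(Qk)-M(k)$ be the sum of $|a_i|$ over the $L$ coordinates fixed by the closure. The maximum of $a^Tz$ over $B_{\beta_j}(G)$ is at least
$$\frac{M(k)}3-w+\beta_j\big(\|a\|_1-M(k)-w\big)\ \ge\ \beta_j\|a\|_1+\frac{M(k)-7w}6\ \ge\ \beta_{j+1}\|a\|_1,$$
by (13). This proves (12).

An $\eta_t$-closure of the cube has $h\ge r_0-(1-\eta_t)d\ge\gamma d/2$. Since $N_+^t(P)=\emptyset$, (12) forces $\gamma d/2<13+t\Lambda$. The logarithm of the right side is $O(\log^2(t/\gamma))$, and the theorem follows. □

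### 4.3. Gomory–Chvátal rank above half the dimension

For Gomory–Chvátal cuts, integrality of the coefficients gives a linear bound all the way down to the threshold $1/2$.

**Theorem 12.** *If $P$ contains no 0-1 point, then*
$$r_0<\frac d2+\sqrt{12\,(r_{GC}+1)\,d}.$$
*In particular, if $\gamma>0$ and $r_0\ge(1/2+\gamma)d$, then $r_{GC}>\gamma^2d/12-1$.*

**Proof.** Fix $0<\beta<1/2$. Put $\eta=1/2-\beta$ and $\psi=\psi_\eta$, and let $P^{(j)}$ be the $j$th Gomory–Chvátal closure. For $y\in B_\beta(F)$, let $|y|_F$ be the sum of the absolute values of its free coordinates. We prove that, whenever $F$ is $\eta$-closed and $y\in B_\beta(F)$,
$$\psi(F)-\frac{|y|_F}\beta\ge\frac{3(j+1)}\beta\quad\Longrightarrow\quad y\in P^{(j)}.\tag{14}$$
For $j=0$ this follows from Lemma 7, since $h(F)\ge\psi(F)\ge3/\beta$.

Let $j\ge1$. By induction, $y\in P^{(j-1)}$. Fix $\pi\in\mathbb Z^d$. In signed coordinates, $y$ satisfies the cut with normal $\pi$ if some $z\in P^{(j-1)}$ has one of these properties:

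- $\pi^Tz\ge\pi^Ty+2$;
- $\pi^Tz\ge\pi^Ty$, and $z_i=\pm1$ whenever $\pi_i\ne0$.

Indeed, in the original coordinates the first property gains a full unit, and the second gives an integer value at least that of $y$.

Let $I$ be the set of free coordinates with $\pi_i\ne0$. Put $W=\{i\in I:|y_i|>\beta/2\}$ and $q=\lceil4/\beta\rceil$.

*Case 1: $|I\setminus W|\ge q$.* Choose $q$ coordinates in $I\setminus W$, and move each by $\beta/2$ in the direction of $\operatorname{sign}\pi_i$. The resulting point $z$ lies in $B_\beta(F)$ and satisfies
$$\pi^Tz\ge\pi^Ty+2,\qquad|z|_F\le|y|_F+3.$$
By induction, $z\in P^{(j-1)}$.

*Case 2: $|I\setminus W|<q$.* Then $|I|\le2|y|_F/\beta+4/\beta$. Push all coordinates of $I$ in decreasing order of $|\pi_i|$. By (7) and (8), they contribute at least
$$2\beta\sum_{i\in I}|\pi_i|\ge\sum_{i\in I}\pi_iy_i.$$
Let $G$ be an $\eta$-closure of the resulting face. Each request lowers $\psi$ by at most $\eta<1/2$, so
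$$\psi(G)\ge\psi(F)-\frac{|y|_F}\beta-\frac2\beta\ge\frac{3j}\beta.$$
By induction, $z=c(G)$ belongs to $P^{(j-1)}$. It has the second property. This proves (14).

Apply (14), with $j=r_{GC}$, to the centre of an $\eta$-closure of the cube. That face has $\psi\ge r_0-(1/2+\beta)d$. Since $P^{(j)}$ is empty,
$$r_0<\frac d2+\beta d+\frac{3(r_{GC}+1)}\beta.$$
Take $\beta=\sqrt{3(r_{GC}+1)/d}$. If this is at least $1/2$, the theorem already follows from $r_0\le d$. □

### 4.4. Limits of the converse bounds

A variant of Jeroslow's example [8] shows that the threshold in Theorem 12 is exact. It also shows that the half-integral technique of Theorem 9 can fail completely at that threshold.

**Proposition 13.** *Let $P=\{x\in[0,1]^d:\sum_ix_i=\lfloor d/2\rfloor+1/4\}$. Then $r_0\ge d/2$, while $r_{GC}=r_*=r_H=1$.*

**Proof.** Two opposite cuts give $P'=\emptyset$, so (2) and (5) give the last three values.

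For the first bound, we claim that the uniform point of $\{x\in[0,1]^k:\sum_ix_i=\sigma\}$ survives $t$ iterations of $N_0$ whenever $t\le\sigma\le k-t$. For each $i$, this point is a convex combination of the uniform points of the sections $x_i=0$ and $x_i=1$. Both sections satisfy the condition for $t-1$, so the claim follows by induction. Take $k=d$ and $t=\lceil d/2\rceil-1$. □

The assumption that $P$ has no 0-1 point cannot be dropped from Theorems 9 and 11. The edge relaxation of the stable set polytope of a $d$-clique needs at least $d-2$ iterations of $N_0$ to reach its integer hull, but only one of $N_+$ [9].

## 5. Conclusion

For integer-empty polytopes with $N_0$-rank $d-o(d/\log^6d)$, the recursion behind the $\ell_1$-ball gives asymptotically optimal lower bounds for $N_+$ and split cuts, with no symmetry assumption. For Gomory–Chvátal cuts, a linear bound holds as soon as the $N_0$-rank exceeds $d/2$ by a fixed fraction of $d$. Two questions about integer-empty polytopes remain open.

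- Is there an $\varepsilon>0$ such that $r_0\ge(1-\varepsilon)d$ forces $r_+=\Omega(d)$? The logarithm in Theorem 9 comes from paying a fraction $O(1/R)$ of the requests at every scale.
- Can the term $\sqrt{12(r_{GC}+1)d}$ in Theorem 12 be replaced by $O(r_{GC})$?
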